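\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\allowdisplaybreaks

\title{Optimal Approximate Nash Equilibria\\ for Renewable Energy Development}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campi and Wu model renewable capacity expansion as an open-loop $N$-player game with idiosyncratic and common noise. For bounded, Lipschitz and decreasing prices, they obtain an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$ from the mean field game. We ask how small $\epsilon$ can be. For every bounded measurable price, the mean field control achieves $\epsilon=O(1/N)$, and a correction of it achieves $\epsilon\le Ce^{-cN^2}$. If the oscillation of the price on unit intervals is $O(1/|x|)$ at infinity, as in their examples, the correction achieves $\epsilon\le Ce^{-cN^4}$. The exponent $4$ is optimal for each such price that actually depends on capacity: for large $N$, no strategy profile has $\epsilon<e^{-CN^4}$. Under the original hypotheses, we also show that the game has no exact open-loop Nash equilibrium for any $N\ge2$, unless the price does not depend on capacity.
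\end{abstract}

\section{Introduction}

Each new wind or solar plant lowers the price earned by the plants already in operation. Investment in renewable capacity is thus a game among many producers, who are coupled through a spot price that is capped and, under merit-order dispatch, may jump.

Mean field games (MFGs) \cite{HMC,LL,CD} replace such a game by a limit with infinitely many players. Building on \cite{ABBC}, Campi and Wu \cite{CW} formulate an MFG of capacity expansion with common noise. For a bounded, Lipschitz and decreasing price, they show that it has a unique equilibrium, and that this equilibrium is an $\epsilon$-Nash equilibrium of the $N$-player game with $\epsilon=O(N^{-1/2})$ \cite[Theorems 7 and 9]{CW}. In this paper we keep their game and their class of controls. We study $\epsilon_N^*$, the infimum of all $\epsilon$ for which an $\epsilon$-Nash equilibrium exists.

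The order $N^{-1/2}$ is the classical one; see \cite{DT} for a recent account. The order $1/N$ was obtained for sufficiently smooth models in \cite{KLY}, and with common noise in \cite{KT}. Exact equilibria and their convergence are well understood under convexity and monotonicity conditions \cite{JT,CJR}. Here, however, a producer's revenue is not concave in its own capacity. This is a known obstacle to existence in static Cournot games \cite{No}.

Our construction begins by averaging the first-order conditions of the $N$ producers, which gives a scalar problem. This device comes from oligopoly theory \cite{BV,Sl}. Its closest use is by Cecchin and Dianetti \cite{CeD}, for smooth costs that grow quadratically in the private state. They identify the solution of the first-order system with an exact equilibrium, and they remark that costs linear in the private state could be treated likewise. In the present model the solution of the first-order system is not an equilibrium, and our task is to measure by how much it fails.

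To handle irregular prices we use the smoothing effect of the noise, in the tradition of \cite{Zv,FGP}, and maximal functions as in \cite{CDL}. Uniqueness induced by common noise, and the link with the Burgers equation, appear in \cite{FT,DFT}. Forward-backward equations with measurable coefficients are solved in \cite{LMT,NX}, so we claim no novelty for the well-posedness of the MFG.

There are three main contributions. In all of them the price is bounded and measurable, and both noises are non-degenerate. A price is called \emph{non-trivial} if it is not almost everywhere equal to a function of time alone.
\begin{enumerate}
\item The mean field control is an $O(1/N)$-Nash equilibrium. This order is exact for every non-trivial price (Theorem \ref{thm:mf}).
\item A correction of size $O(N^{-1/2})$ turns it into a $Ce^{-cN^2}$-Nash equilibrium. The bound becomes $Ce^{-cN^4}$ under a tail condition on the price, Assumption \ref{ass:tail}, which all the examples of \cite{CW} satisfy (Theorem \ref{thm:up}).
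\item For every non-trivial price satisfying Assumption \ref{ass:tail}, and all large $N$,
\[
e^{-CN^4}\le\epsilon_N^*\le Ce^{-cN^4}.
\]
If the price is also non-increasing, this holds for all $N\ge2$ (Theorem \ref{thm:low}). For non-trivial, Lipschitz and non-increasing prices, exact equilibria fail to exist even without the tail condition (Proposition \ref{prop:non}).
\end{enumerate}
The Stackelberg problem of \cite{CW} is not considered here.

Section \ref{sec:game} describes the $N$-player game, and Section \ref{sec:mfg} treats the MFG and its Nash gap. Section \ref{sec:corr} constructs the corrected strategies. Sections \ref{sec:up} and \ref{sec:low} prove the upper and lower bounds.

\section{Model}

\subsection{The $N$-player Game}\label{sec:game}

Let $N\ge2$. Let $W^0,\dots,W^N$ be independent Brownian motions with augmented filtration $(\mathcal F_t)_{t\le T}$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. For a process $\beta$ we set $|\beta|_2^2=\int_0^T\beta_t^2dt$ and $\|\beta\|^2=\E|\beta|_2^2$. The admissible controls form the space $\mathcal H^2$ of progressively measurable real processes with $\|\beta\|<\infty$. As in \cite{CW}, producer $i$ has capacity and profit
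\begin{align*}
dX^i_t&=(-\delta X^i_t+\alpha^i_t)dt+\sigma dW^i_t+\sigma^0dW^0_t,\qquad X_0^i=\xi_0,\\
J^i(\alpha)&=\E\int_0^T\Big(X^i_t\big(P(t,\bar X_t)-c_p\big)-c_I\alpha^i_t-c_a(\alpha^i_t)^2\Big)dt.
\end{align*}
A bar denotes the average over $i=1,\dots,N$. The constants satisfy $\delta,c_p,c_I,c_a>0$, $\xi_0\ge0$ and $\sigma,\sigma^0\ne0$. The only standing hypothesis on the price is that $P:[0,T]\times\R\to[0,P_{cap}]$ is Borel.

\begin{definition}
For a profile $\alpha\in(\mathcal H^2)^N$ and $\beta\in\mathcal H^2$, let $\Delta^i(\beta)=J^i(\alpha^i+\beta,\alpha^{-i})-J^i(\alpha)$. The \emph{Nash gap} of $\alpha$ and the \emph{optimal gap} are
\[
\mathcal E_N(\alpha)=\max_i\sup_{\beta\in\mathcal H^2}\Delta^i(\beta),\qquad \epsilon_N^*=\inf_\alpha\mathcal E_N(\alpha).
\]
The profile is an $\epsilon$-Nash equilibrium if $\mathcal E_N(\alpha)\le\epsilon$, and a Nash equilibrium if $\mathcal E_N(\alpha)=0$.
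\end{definition}

The next condition is imposed only where stated.

\begin{assumption}\label{ass:tail}
There is $K$ such that $|P(t,x)-P(t,\tilde x)|\le K/(1+|x|)$ for all $t$ and all $|x-\tilde x|\le1$.
\end{assumption}

\begin{example}
The prices in \cite[Examples 1 and 2]{CW} are constant on a left half-line and have slope $O(x^{-2})$ at $+\infty$. They therefore satisfy Assumption \ref{ass:tail}. So does any step price whose jump locations, which may depend on time, stay in a bounded interval.
\end{example}

We first normalise the game. Let $\dot\ell=-\delta\ell-c_I/(2c_a)$ and $\ell_0=\xi_0$. In the new time $s=\int_0^te^{2\delta u}du$, put
\begin{gather*}
\tilde X^i_s=e^{\delta t}(X^i_t-\ell_t),\qquad \tilde\alpha^i_s=e^{-\delta t}\Big(\alpha^i_t+\frac{c_I}{2c_a}\Big),\qquad \tilde W^j_s=\int_0^te^{\delta u}dW_u^j,\\
m_s=e^{\delta t}\ell_t,\qquad p(s,x)=\frac{e^{-3\delta t}}{2c_a}\big(P(t,\ell_t+e^{-\delta t}x)-c_p\big).
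\end{gather*}
The $\tilde W^j$ are independent Brownian motions, and $\alpha^i\mapsto\tilde\alpha^i$ is a distance-preserving bijection of controls. We drop the tildes and call the new time and horizon $t$ and $T$ again. Up to an additive constant and the factor $2c_a$ in the profit, the game becomes
\begin{equation}\label{eq:game}
\begin{gathered}
X^i_t=\int_0^t\alpha^i_sds+\sigma W^i_t+\sigma^0W^0_t,\\
J^i(\alpha)=\E\int_0^T\Big((m_t+X^i_t)p(t,\bar X_t)-\tfrac12(\alpha^i_t)^2\Big)dt.
\end{gathered}
\end{equation}
Here $m$ is smooth and $p$ is bounded. Non-triviality, monotonicity, Lipschitz continuity and Assumption \ref{ass:tail} pass from $P$ to $p$. We work with \eqref{eq:game} from now on.

Constants $c,C>0$ may change from line to line. They depend on the data of the model, including the price, but not on $N$. Since $p$ is bounded,
\begin{equation}\label{eq:crude}
\big|J^i(\alpha)+\tfrac12\|\alpha^i\|^2\big|\le C(1+\|\alpha^i\|).
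\end{equation}
Hence profiles in a bounded set have bounded gaps, and their profitable deviations lie in a bounded set.

Finally, set $\nu_N^2=(\sigma^0)^2+\sigma^2/N$ and
\[
\nu_NB=\sigma^0W^0+\sigma\bar W,\qquad B^i=\sigma(W^i-\bar W),\qquad U^i=X^i-\bar X.
\]
Then $B$ is a standard Brownian motion independent of $B^i$, and
\[
d\bar X=\bar\alpha\,dt+\nu_NdB,\qquad dU^i=(\alpha^i-\bar\alpha)dt+dB^i.
\]
A deviation $\beta$ adds $y_t=\int_0^t\beta_sds$ to $X^i_t$, and $y_t/N$ to $\bar X_t$. We use this notation throughout.

\subsection{Mean Field Game with Common Noise}\label{sec:mfg}

Given a process $\mu$ adapted to the filtration $(\mathcal F^0_t)$ of $W^0$, the representative producer maximises $J^1$ with $\bar X$ replaced by $\mu$, over controls adapted to $(W^0,W^1)$. A \emph{mean field equilibrium} is an optimal control whose state satisfies $\E[X^1_t\mid\mathcal F^0_t]=\mu_t$.

\subsubsection{Parabolic Estimates}

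A prime denotes $\partial_x$, and $C_b^\infty$ is the space of bounded smooth functions with bounded derivatives. For $f$ on $[0,T]\times\R$, define
\begin{gather*}
\|f\|_q^q=\sup_{z\in\R}\int_0^T\!\!\int_{z-1}^{z+1}|f|^q\,dx\,dt,\qquad
[f]=\sup_{t,\,|x-\tilde x|\le1}|f(t,x)-f(t,\tilde x)|,\\
f^\sharp(t,x)=\sup_{h\ne0}\frac{|f(t,x+h)-f(t,x)|}{|h|}.
\end{gather*}
Let $\nu\in[|\sigma^0|,|\sigma^0|+|\sigma|]$. All estimates are uniform in $\nu$. We use three classical results.
\begin{itemize}
\item For $1<q<\infty$, the solution of the backward heat equation with zero terminal value and source $f$ satisfies $\|\partial_tu\|_{L^q}+\|u''\|_{L^q}\le C_q\|f\|_{L^q}$ \cite[Chapter IV]{LSU}.
\item The Hardy--Littlewood maximal operator is bounded on $L^q(\R)$ for $q>1$.
\item It\^o's formula holds for $u\in W^{1,2}_{q,\mathrm{loc}}$, $q\ge4$, along $dZ=b_tdt+\nu dB$ with $b$ bounded \cite[Section 2.10]{Kr}. Localisation and Girsanov's theorem extend it to $b\in\mathcal H^2$.
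\end{itemize}

\begin{lemma}\label{lem:pde}
Let $4\le q<\infty$, and let $b,\gamma$ be Borel functions bounded by $M$. In this lemma $C$ may depend on $q$ and $M$.

(a) If $\|f\|_q<\infty$, the equation
\[
\partial_tu+\tfrac{\nu^2}2u''+bu'+\gamma u+f=0,\qquad u(T,\cdot)=0,
\]
has a unique solution $u=G^{b,\gamma}f\in W^{1,2}_{q,\mathrm{loc}}$ with $u,u'$ bounded and continuous. It satisfies $\|u\|_\infty+\|u'\|_\infty+\|u''\|_q\le C\|f\|_q$. We write $G=G^{0,0}$.

(b) If $f\in C_b^\infty$, $v=Gf$ and $u=G^{b,\gamma}(f')$, then
\begin{equation}\label{eq:der}
u=v'+G^{b,\gamma}(bv''+\gamma v'),\qquad \|u\|_\infty+\|u'\|_q\le C\min\{\|f\|_q,[f]\}.
\end{equation}

(c) If $u$ is continuous and weakly differentiable in $x$, then $\|u^\sharp\|_q\le C(\|u\|_\infty+\|u'\|_q)$.
\end{lemma}

\begin{proof}
(a) Since $q/(q-1)<3/2$, the heat kernel and its $x$-derivative belong to $L^{q/(q-1)}$ on each strip $[0,T]\times[j,j+1]$, with norms summable in $j$. H\"older's inequality bounds $Gf$ and $(Gf)'$. The $L^q$ estimate, applied to $Gf$ times a spatial cut-off, then bounds $(Gf)''$. In general the equation reads $u=G(f+bu'+\gamma u)$. It is solved uniquely by iteration, because
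\[
|Gw(t,x)|+|(Gw)'(t,x)|\le C\int_t^T(s-t)^{-1/2}\|w(s,\cdot)\|_\infty ds.
\]

(b) The identity follows by subtracting the equation of $v'=G(f')$ from that of $u$. By (a), it remains to show $\|v'\|_\infty+\|v''\|_q\le C[f]$. Write $f=f_1+f_2$, where $f_1$ is a mollification of $f$ in $x$ at unit scale. Then $|f_1'|+|f_1''|+|f_2|\le C[f]$. Differentiate $Gf_1$ under the integral and apply (a) to $Gf_2$.

(c) Quotients with $|h|\ge1$ are at most $2\|u\|_\infty$. The others are averages of $u'$ over intervals of length less than $1$ with an endpoint at $x$, so the maximal inequality applies.
\end{proof}

By It\^o's formula, $G^{b,\gamma}$ has the Feynman--Kac representation. In particular, $G^{b,0}$ preserves order and $|G^{b,0}f(t,x)|\le\int_t^T\|f(s,\cdot)\|_\infty ds$.

\begin{lemma}\label{lem:occ}
Let $Z_t=\int_0^tb_sds+\nu B_t$ with $b\in\mathcal H^2$, and let $f\ge0$ be Borel.

(a) $\E_t\int_t^Tf(s,Z_s)ds\le C\|f\|_4\big(1+\E_t\int_t^T|b_s|ds\big)$.

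(b) If $|b|\le M$ and $y=\int_0^\cdot\beta_sds$ with $\beta\in\mathcal H^2$, then $\|f(\cdot,Z)y\|\le C_M\|f\|_8\|\beta\|$.

(c) If $\|f\|_8\le M$ and $\E e^{|b|_2/M}\le M$, then $\E\exp\big(\lambda\int_0^Tf(t,Z_t)dt\big)\le C_{\lambda,M}$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
With $v=Gf$, It\^o's formula gives
\begin{equation}\label{eq:tan}
\int_t^Tf(s,Z_s)ds=v(t,Z_t)+\int_t^Tv'(s,Z_s)(b_sds+\nu dB_s).
\end{equation}
This proves (a). For (b), use $y_t^2\le T\int_0^t\beta_s^2ds$ to get
\[
\|f(\cdot,Z)y\|^2\le T\,\E\int_0^T\beta_s^2\,\E_s\Big[\int_s^Tf^2(t,Z_t)dt\Big]ds,
\]
and apply (a). For (c), note that $f\le L+(f-L)^+$ and $\|(f-L)^+\|_4\le M^2/L$. Apply \eqref{eq:tan} to $(f-L)^+$, with $L$ so large that $2\lambda\sqrt T\|v'\|_\infty\le1/M$. The stochastic integral has a bounded integrand, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

We also record a consequence of Gr\"onwall's lemma applied to $t\mapsto\E d_t^2$. For $d,w\in\mathcal H^2$,
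\begin{equation}\label{eq:gron}
d_t=w_t+\E_t\int_t^Tb_sd_s\,ds\ \text{ with }|b|\le M\quad\Longrightarrow\quad C_M^{-1}\|w\|\le\|d\|\le C_M\|w\|.
\end{equation}

\subsubsection{The Equilibrium and Its $\epsilon$-Nash Property}

\begin{proposition}\label{prop:mfe}
The MFG has a unique equilibrium. It is $\alpha^*_t=\psi(t,\mu_t)$, where
\[
d\mu=\psi(t,\mu)dt+\sigma^0dW^0,\quad\mu_0=0,\qquad
\partial_t\psi+\tfrac{(\sigma^0)^2}2\psi''+\psi\psi'+p=0,\quad\psi(T,\cdot)=0,
\]
and $\|\psi\|_\infty+\|\psi'\|_\infty+\|\psi''\|_4<\infty$.
\end{proposition}

\begin{proof}
Take $\nu=|\sigma^0|$. The map $b\mapsto u_b=G^{b,0}p$ preserves the ball $\|b\|_\infty\le T\|p\|_\infty$. On this ball $u_b-u_{\tilde b}=G^{b,0}((b-\tilde b)u_{\tilde b}')$, so
\[
\|(u_b-u_{\tilde b})(t,\cdot)\|_\infty\le C\int_t^T\|(b-\tilde b)(s,\cdot)\|_\infty ds.
\]
Picard iteration yields $\psi$, and Lemma \ref{lem:pde}(a) gives its bounds.

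For a given $\mu$, Fubini's theorem writes the producer's profit as a constant plus $\E\int_0^T(\alpha Y-\frac12\alpha^2)dt$, where $Y_t=\E[\int_t^Tp(s,\mu_s)ds\mid\mathcal F^0_t]$. Equilibria therefore correspond to solutions of $\mu=\int_0^\cdot Y_sds+\sigma^0W^0$, with $\alpha^*=Y$. By It\^o's formula, the solution of the Lipschitz equation in the statement is one. For any solution, $d=Y-\psi(\cdot,\mu)$ satisfies $d_t=\E_t\int_t^T\psi'(s,\mu_s)d_s\,ds$. Thus $d=0$ by \eqref{eq:gron}.
\end{proof}

From now on $\nu=\nu_N$. If $dZ=b_tdt+\nu dB$ with $|b|\le C$, It\^o's formula gives
\begin{equation}\label{eq:psi}
\E_t\int_t^Tp(s,Z_s)ds=\psi(t,Z_t)+\E_t\int_t^T\psi'(s,Z_s)\big(b_s-\psi(s,Z_s)\big)ds+O(1/N).
\end{equation}
The error is $\frac{\sigma^2}{2N}\E_t\int_t^T\psi''(s,Z_s)ds$, which is bounded by $C/N$ by Lemma \ref{lem:occ}(a).

\begin{theorem}\label{thm:mf}
For every bounded Borel price, $\mathcal E_N(\alpha^*,\dots,\alpha^*)\le C/N$. If the price is non-trivial, then also $\mathcal E_N(\alpha^*,\dots,\alpha^*)\ge c/N$ for all large $N$.
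\end{theorem}

\begin{proof}
Under this profile $\bar X=\mu+\sigma\bar W$. Put $\Theta=m+X^i+y$, and write $\mathsf Df=f(t,\bar X_t+y_t/N)-f(t,\bar X_t)$. Then
\[
\Delta^i(\beta)=I+\E\int_0^T\big(w_t\beta_t-\tfrac12\beta_t^2\big)dt,
\]
where
\[
I=\E\int_0^T\Theta\,\mathsf Dp\,dt,\qquad w_t=\E_t\int_t^Tp(s,\bar X_s)ds-\alpha^*_t.
\]

(i) Let $v=Gp$. The process $\Theta\,\mathsf Dv$ vanishes at times $0$ and $T$, so It\^o's formula yields
\[
I=\E\int_0^T\Big((\Theta\alpha^*+\nu^2)\mathsf Dv'+\frac{\Theta\beta}N\,v'(t,\bar X+y/N)+(\dot m+\alpha^*+\beta)\mathsf Dv\Big)dt.
\]
We have $|\mathsf Dv|\le C|y|/N$, $|\mathsf Dv'|\le(v')^\sharp(t,\bar X)|y|/N$ and $\|\Theta\|\le C(1+\|\beta\|)$. Lemmas \ref{lem:pde}(c) and \ref{lem:occ}(b) give $|I|\le C(\|\beta\|+\|\beta\|^2)/N$. Taking $\beta=w$ for the lower bound, we find for large $N$ that
\[
\tfrac14\|w\|^2-C\|w\|/N\le\sup_\beta\Delta^i(\beta)\le(\|w\|+C/N)^2.
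\]

(ii) Let $d=\psi(\cdot,\bar X)-\psi(\cdot,\mu)$. By \eqref{eq:psi} and \eqref{eq:gron},
\[
c\|d\|-C/N\le\|w\|\le C\|d\|+C/N.
\]
Since $\psi$ is Lipschitz in $x$, we have $\|d\|\le CN^{-1/2}$. This proves the upper bound for large $N$, and \eqref{eq:crude} covers the remaining $N$.

(iii) The process $\sqrt N\bar W$ is a Brownian motion independent of $\mu$. Fatou's lemma gives
\[
\liminf_N N\|d\|^2\ge\sigma^2\,\E\int_0^Tt\,\psi'(t,\mu_t)^2dt.
\]
For $t>0$ the law of $\mu_t$ is equivalent to Lebesgue measure. The right side therefore vanishes only if $\psi'=0$, and then $p=-\partial_t\psi$ is trivial.
\end{proof}

\section{The Optimal Nash Gap}

\subsection{The Corrected Strategies}\label{sec:corr}

We build the strategies for a mollified price, with estimates that do not depend on the mollification. Put $p_N=p$ if Assumption \ref{ass:tail} holds, and $p_N=p\1_{\{|x|\le N\}}$ otherwise. Given $\Lambda$, let $\mathcal P_N$ be the set of smooth, compactly supported $\pi$ on $[0,T]\times\R$ such that
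\[
\|\pi\|_\infty\le\Lambda\quad\text{and}\quad[r]\le\Lambda N,\qquad\text{where }r(t,x)=(m_t+x)\pi(t,x).
\]
We write $J^i_\pi$ and $\Delta^i_\pi$ when $\pi$ replaces $p$ in \eqref{eq:game}.

\begin{lemma}\label{lem:app}
There is $\Lambda$, independent of $N$, such that for each $N$ some sequence $\pi_n\in\mathcal P_N$ converges to $p_N$ in $L^8_{\mathrm{loc}}$. Uniformly on bounded sets of profiles,
\[
\|(\pi_n-p_N)(\cdot,\bar X)\|\to0\qquad\text{and}\qquad J^i_{\pi_n}\to J^i_{p_N}.
\]
If Assumption \ref{ass:tail} holds and $p$ is non-increasing in $x$, then also $\pi_n'\le C/n$.
\end{lemma}

\begin{proof}
Extend $p_N$ by zero in time and mollify it in $(t,x)$ at scale $1/n$. Multiply the result by $\chi(x/n)$, where $\chi$ is smooth and $\1_{[-1,1]}\le\chi\le\1_{[-2,2]}$. This defines $\pi_n$, and the last assertion is immediate.

If Assumption \ref{ass:tail} holds, the $\pi_n$ satisfy it with a common constant, so $[r]\le C$. Otherwise they vanish for $|x|>N+1$, so $|r|\le CN$. For profiles with $\max_j\|\alpha^j\|\le M$, Lemma \ref{lem:occ}(a) and Chebyshev's inequality give
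\[
\|(\pi_n-p_N)(\cdot,\bar X)\|^2\le C_M\big\|(\pi_n-p_N)^2\1_{\{|x|\le R\}}\big\|_4+C_MR^{-2}.
\]
Let $n\to\infty$ and then $R\to\infty$. The profits converge by the Cauchy--Schwarz inequality.
\end{proof}

We fix this $\Lambda$ and set $\theta=1-1/N$. \emph{All constants below are uniform over $\pi\in\mathcal P_N$.}

\begin{lemma}\label{lem:ak}
There is $N_0$ with the following property. Suppose that
\begin{equation}\label{eq:adm}
\pi\in\mathcal P_N,\qquad\text{and either }N\ge N_0\text{ or }\pi'\le1/(2T^2).
\end{equation}
Then there are $a,k\in C_b^\infty$, vanishing at $t=T$, such that
\begin{align}
\partial_ta+\tfrac{\nu^2}2a''+aa'+\theta\pi+r'/N&=0,\label{eq:a}\\
\partial_tk+\tfrac{\nu^2}2k''+ak'+k^2+\pi'/N&=0.\label{eq:k}
\end{align}
For $4\le q<\infty$ they satisfy $\|a\|_\infty+\|a'\|_q\le C_q$ and $\|k\|_\infty+\|k'\|_q\le C_q/N$.
\end{lemma}

\begin{proof}
(i) Let $\Pi=\theta\int_0^x\pi+r/N$. Then $\Pi\in C_b^\infty$ and $[\Pi]\le2\Lambda$. The Cole--Hopf transformation solves \eqref{eq:a}:
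\[
a=\nu^2\frac{z'}z,\qquad z(t,x)=\E\exp\Big(\nu^{-2}\int_t^T\Pi(s,x+\nu B_{s-t})ds\Big).
\]
Fix $x_0$. Subtracting $\Pi(s,x_0)$ from $\Pi(s,x)$ does not change $a$, and afterwards $|\Pi(s,x)|\le2\Lambda(1+|x-x_0|)$. Hence $z(s,x)\le Ce^{C|x-x_0|}$, and $z(t,x_0)\ge c$ by Jensen's inequality. Differentiating the heat kernel in $z=1+\nu^{-2}G(\Pi z)$ gives
\[
|z'(t,x_0)|\le C\int_t^T(s-t)^{-1/2}ds.
\]
Thus $|a|\le C$. Since $a=G^{a,0}(\Pi')$, the bound on $a'$ follows from \eqref{eq:der}.

(ii) Equation \eqref{eq:k} reads $k=k_0+G^{a,0}(k^2)$ with $k_0=G^{a,0}(\pi')/N$. By \eqref{eq:der}, $|k_0|\le C_0/N$. For $N\ge N_0:=8C_0T$, the right side is a contraction of the ball $\|k\|_\infty\le2C_0/N$.

Now let $N<N_0$ and $\pi'\le1/(2T^2)$. A solution exists near $T$ and continues backward as long as it stays bounded. It satisfies $k\ge k_0$. The function $(T-t)/(2T^2)$ is a supersolution of \eqref{eq:k}, so $k\le1/(2T)$ by comparison. The solution is therefore global, and $|k|\le C/N$ because $N<N_0$.

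In both cases Lemma \ref{lem:pde} bounds $k'$. Smoothness follows by differentiating the equation.
\end{proof}

Under \eqref{eq:adm}, we define the \emph{corrected profile} by
\begin{equation}\label{eq:prof}
\begin{gathered}
\hat\alpha^i_t=a(t,\hat Z_t)+k(t,\hat Z_t)\hat U^i_t,\\
d\hat Z=a(t,\hat Z)dt+\nu dB,\qquad d\hat U^i=k(t,\hat Z)\hat U^idt+dB^i,\qquad\hat Z_0=\hat U_0^i=0.
\end{gathered}
\end{equation}
These are open-loop controls. Since $\sum_i\hat U^i=0$, the resulting capacities are $\hat X^i=\hat Z+\hat U^i$, with mean $\hat Z$. We have $|\hat Z_t|\le C+\nu|B_t|$. Conditionally on $B$, the variable $\hat U^i_t$ is centred Gaussian with variance in $[ct,Ct]$. In particular $\|\hat\alpha^i\|\le C$.

The next lemma computes the gain from any deviation at any profile. Both bounds on $\epsilon_N^*$ will follow from it. Write $f_h(t,x)=f(t,x+h)$. For $y\in\R$, define
\begin{gather*}
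F_0(\cdot,\cdot,y)=G^{a,0}\big(r_{y/N}-r+\theta y\,\pi_{y/N}\big),\qquad F_1(\cdot,\cdot,y)=G^{a,k}\big(\pi_{y/N}-\pi\big),\\
R_0=\partial_yF_0-a,\qquad R_1=\partial_yF_1-k.
\end{gather*}
Equations \eqref{eq:a} and \eqref{eq:k} say exactly that $R_0=R_1=0$ at $y=0$.

\begin{lemma}\label{lem:id}
Assume \eqref{eq:adm}.

(a) For any profile $\alpha$, put $e^i=\alpha^i-a(t,\bar X)-k(t,\bar X)U^i$, so that $\bar e=\bar\alpha-a(t,\bar X)$. Then for every $\beta\in\mathcal H^2$,
\begin{equation}\label{eq:id}
\Delta^i_\pi(\beta)=\E\int_0^T\Big((R_0+U^iR_1)\beta-\tfrac12\beta^2-e^i(\beta-F_1)+\bar e\,(F_0'+U^iF_1'-F_1)\Big)dt,
\end{equation}
where all functions are evaluated at $(t,\bar X_t,y_t)$.

(b) There is a function $g(t,x)\ge1+a^\sharp+k^\sharp$ with $\|g\|_{16}\le C$ such that
\[
|F_0'|+|F_1|+|F_1'|\le g|y|,\qquad |R_0|\le\frac{g|y|}N,\qquad |R_1|\le\min\Big\{\frac{g|y|}{N^2},C\Big\}.
\]
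\end{lemma}

\begin{proof}
(a) The deviation changes the revenue rate of producer $i$ by
\[
\big(r_{y/N}-r+\theta y\,\pi_{y/N}\big)(t,\bar X)+U^i\big(\pi_{y/N}-\pi\big)(t,\bar X).
\]
Apply It\^o's formula to $F_0+U^iF_1$, using
\[
d\bar X=(a+\bar e)dt+\nu dB,\qquad dU^i=(kU^i+e^i-\bar e)dt+dB^i,\qquad\langle B,B^i\rangle=0.
\]
This process vanishes at times $0$ and $T$. Its stochastic integrals are martingales, since their integrands grow at most linearly in $(U^i,y)$. The expected change in revenue is therefore
\[
\E\int_0^T\Big((\partial_yF_0+U^i\partial_yF_1)\beta+(F_0'+U^iF_1')\bar e+F_1(e^i-\bar e)\Big)dt.
\]
Subtracting the change in cost, $\E\int_0^T(\alpha^i\beta+\frac12\beta^2)dt$, gives \eqref{eq:id}.

(b) Let $f\in\{\pi,r/N\}$ and $\gamma\in\{0,k\}$. Put $v=Gf$ and $\phi(h)=\phi^{f,\gamma}(h)=G^{a,\gamma}f_h$. Since $[f]\le2\Lambda$, Lemma \ref{lem:pde}(b) gives $\|v'\|_\infty+\|v''\|_{16}\le C$ and
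\[
\partial_h\phi=v_h'+G^{a,\gamma}(av_h''+\gamma v_h'),\qquad|\partial_h\phi|\le C.
\]
Lemma \ref{lem:pde}(a) then shows $|\partial_h\phi'-v_h''|\le C$. Differentiating in $h$ instead, we get
\[
\partial_h^2\phi-v_h''=G^{a,\gamma}\big((av_h'')'\big)+G^{a,\gamma}\big((\gamma-a')v_h''\big).
\]
The first term is bounded by $C\|av_h''\|_4$, and the second by $C(1+\|a'\|_8)\|v''\|_8$. Integrating in $h$ yields
\[
|\partial_h\phi(h)-\partial_h\phi(0)|+|\phi'(h)-\phi'(0)|\le\big(C+2(v')^\sharp\big)|h|.
\]
For $f=\pi$ we also have $|\phi|+|\phi'|\le C$. With $h=y/N$,
\[
F_0=N\big(\phi^{r/N,0}(h)-\phi^{r/N,0}(0)\big)+\theta y\,\phi^{\pi,0}(h),\qquad F_1=\phi^{\pi,k}(h)-\phi^{\pi,k}(0).
\]
Since $R_0$ and $R_1$ vanish at $y=0$, the stated bounds hold with
\[
g=C\big(1+a^\sharp+k^\sharp+((G\pi)')^\sharp+((Gr)'/N)^\sharp\big).
\]
Finally, $\|g\|_{16}\le C$ by Lemma \ref{lem:pde}(c).
\end{proof}

\subsection{The Upper Bound}\label{sec:up}

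\begin{theorem}\label{thm:up}
For every bounded Borel price and every $N\ge2$, there is a profile $\hat\alpha$ such that
\[
\max_i\|\hat\alpha^i-\alpha^*\|\le CN^{-1/2}\qquad\text{and}\qquad\mathcal E_N(\hat\alpha)\le Ce^{-cN^2}.
\]
Under Assumption \ref{ass:tail}, it satisfies $\mathcal E_N(\hat\alpha)\le Ce^{-cN^4}$. For large $N$, it is the profile \eqref{eq:prof} built from a sufficiently fine approximation $\pi=\pi_n$ of Lemma \ref{lem:app}.
\end{theorem}

\begin{proof}
For bounded $N$, take $\hat\alpha^i=\alpha^*$ and enlarge $C$. We may thus assume that $N$ is large.

(i) Let $\pi\in\mathcal P_N$. For the profile \eqref{eq:prof} all $e^i$ vanish, so \eqref{eq:id} gives
\[
\Delta^i_\pi(\beta)\le\|R_0+\hat U^iR_1\|^2-\tfrac14\|\beta\|^2.
\]
For any $\kappa>0$, Lemma \ref{lem:id}(b) implies
\[
|R_0+\hat U^iR_1|\le(N^{-1}+\kappa)\,g(t,\hat Z)|y|+C|\hat U^i|\1_{\{|\hat U^i|>\kappa N^2\}}.
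\]
By Lemma \ref{lem:occ}(b), $\|g(\cdot,\hat Z)y\|\le C\|\beta\|$. Fix $\kappa$ small and use the Gaussian tail of $\hat U^i$. For large $N$ we obtain
\begin{equation}\label{eq:coer}
\Delta^i_\pi(\beta)\le Ce^{-cN^4}-\tfrac18\|\beta\|^2\qquad\text{for all }\beta\in\mathcal H^2.
\end{equation}

(ii) By \eqref{eq:crude}, there is a constant $M$ such that $\Delta^i(\beta)\le0$ whenever $\|\beta\|>M$. Take $\pi=\pi_n$. By Lemma \ref{lem:app}, we can choose $n$ so large that $\|(\pi-p_N)(\cdot,\hat Z)\|\le1/N$, and $|J^i_\pi-J^i_{p_N}|\le e^{-N^4}$ at every deviation with $\|\beta\|\le M$. Under Assumption \ref{ass:tail} we have $p_N=p$, and \eqref{eq:coer} gives $\mathcal E_N(\hat\alpha)\le Ce^{-cN^4}$.

Without that assumption, put $S=|m+\hat X^i|$. At the deviation $\beta$,
\begin{align*}
|J^i_p-J^i_{p_N}|&\le C\,\E\int_0^T(S+|y|)\big(\1_{\{|\hat Z|>N/2\}}+\1_{\{|y|>N^2/2\}}\big)dt\\
&\le C\,\E\int_0^T\Big((S+N^2)\1_{\{|\hat Z|>N/2\}}+S\1_{\{S>N^2/2\}}+\frac{5y^2}{N^2}\Big)dt\\
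&\le Ce^{-cN^2}+CN^{-2}\|\beta\|^2.
\end{align*}
The last term is absorbed by \eqref{eq:coer}, and so $\mathcal E_N(\hat\alpha)\le Ce^{-cN^2}$.

(iii) It remains to compare $\hat\alpha^i$ with $\alpha^*$. By \eqref{eq:a}, $a=G^{a,0}\pi+N^{-1}G^{a,0}((m+x)\pi')$. Let $u=G^{a,0}(\pi')$. It\^o's formula for $(m+x)u$ gives
\[
G^{a,0}((m+x)\pi')=(m+x)u+G^{a,0}\big(\nu^2u'+(\dot m+a)u\big).
\]
By Lemma \ref{lem:pde}, this is bounded by $C(1+|x|)$. Moreover $\|(\pi-p)(\cdot,\hat Z)\|\le C/N$. Thus $a(t,\hat Z_t)$ differs from $\E_t\int_t^Tp(s,\hat Z_s)ds$ by at most $C/N$ in $\mathcal H^2$. By \eqref{eq:psi} and \eqref{eq:gron}, the process $d=(a-\psi)(\cdot,\hat Z)$ satisfies $\|d\|\le C/N$. Now
\[
\hat Z_t-\mu_t=\int_0^t\big(\psi(s,\hat Z_s)-\psi(s,\mu_s)+d_s\big)ds+\sigma\bar W_t,
\]
so Gr\"onwall's lemma gives $\|\hat Z-\mu\|\le CN^{-1/2}$. Since $\psi$ is Lipschitz and $\|k\hat U^i\|\le C/N$, the proof is complete.
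\end{proof}

\subsection{The Lower Bound}\label{sec:low}

We show that every very accurate approximate equilibrium is close to \eqref{eq:prof}. We then show that, on a rare event, \eqref{eq:prof} spends more on adjustment than a bounded price can repay. The first lemma bounds what a producer can reasonably spend.

\begin{lemma}\label{lem:stop}
There is $C_1\ge1$ with the following property. Let $\epsilon\ge0$, and let $\alpha$ be an $\epsilon$-Nash equilibrium for the price $p$ or for some $\pi\in\mathcal P_N$. Then, for every $i$ and every stopping time $\tau\le T$,
\[
\E\int_\tau^T(\alpha^i_t)^2dt\le4\epsilon+C_1\E\big[\1_{\{\tau<T\}}(1+|X^i_\tau|)\big].
\]
\end{lemma}

\begin{proof}
Let producer $i$ switch to the zero control at time $\tau$. This saves $\frac12\E\int_\tau^T(\alpha^i)^2dt$. As the price is bounded, the expected loss of revenue is at most
\[
C\,\E\big[\1_{\{\tau<T\}}(1+|X_\tau^i|)\big]+C\,\E\int_\tau^T|\alpha^i|dt.
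\]
The net gain is at most $\epsilon$, and $C|\alpha^i|\le\frac14(\alpha^i)^2+C^2$.
\end{proof}

\begin{lemma}\label{lem:rig}
Assume \eqref{eq:adm} and let $0<\epsilon\le1/N$. Every $\epsilon$-Nash equilibrium $\alpha$ for the price $\pi$ satisfies
\[
\max_i\|\alpha^i-\hat\alpha^i\|\le C(N\epsilon)^{1/32}.
\]
\end{lemma}

\begin{proof}
(i) We first truncate the controls. Let $V^i_t=\E_t\int_t^T(\alpha^i_s)^2ds$, taken continuous, and
\[
\tau_i=\inf\{t:V^i_t\ge2C_1(1+|X^i_t|)\}\wedge T.
\]
Lemma \ref{lem:stop} gives $\E V^i_{\tau_i}\le4\epsilon+\frac12\E V^i_{\tau_i}$. Hence $\E V^i_{\tau_i}\le8\epsilon$ and $\PP(\tau_i<T)\le4\epsilon$. Put $\tilde\alpha^i=\alpha^i\1_{[0,\tau_i)}$. Then $\|\tilde\alpha^i-\alpha^i\|^2\le8\epsilon$, and the two profiles agree outside an event of probability at most $4N\epsilon$.

Lemma \ref{lem:stop} with $\tau=0$ shows that $\|\alpha^i\|\le C$. For controls $\gamma$ in a fixed bounded set, revenues are bounded in $L^2$. Also $\tilde\alpha^i$ costs no more than $\alpha^i$. The Cauchy--Schwarz inequality therefore gives
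\[
J^i_\pi(\gamma,\tilde\alpha^{-i})\le J_\pi^i(\gamma,\alpha^{-i})+C\sqrt{N\epsilon},\qquad J^i_\pi(\alpha)\le J^i_\pi(\tilde\alpha)+C\sqrt{N\epsilon}.
\]
Together with \eqref{eq:crude}, this shows that $\tilde\alpha$ is an $\eta^2$-Nash equilibrium, where $\eta=C(N\epsilon)^{1/4}\le C$. For the rest of the proof, $X^i$, $U^i$, $e^i$ and $\Delta_\pi^i$ refer to $\tilde\alpha$.

(ii) The truncated controls have exponential moments. Indeed, for every stopping time $\rho\le T$, the definition of $\tau_i$ gives
\[
\E\Big[\int_\rho^T(\tilde\alpha^i)^2dt\,\Big|\,\mathcal F_\rho\Big]\le2C_1(1+|X^i_\rho|).
\]
Let $\rho_n$ be the first time at which $\int_0^t(\tilde\alpha^i)^2ds$ reaches $L^2n^2$, with $\rho_n=\infty$ if there is none. Let $w=\sigma W^i+\sigma^0W^0$. On $\{\rho_n\le T\}$ we have $|X^i_{\rho_n}|\le\sqrt TLn+|w_{\rho_n}|$. By the conditional Markov inequality,
\[
\PP(\rho_{n+1}\le T)\le\PP\Big(\sup_t|w_t|>n\Big)+\frac{2C_1(1+n+\sqrt TLn)}{L^2(2n+1)}\,\PP(\rho_n\le T).
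\]
Choose the constant $L$ so that the fraction is at most $1/2$ for all $n$. Then $\PP(|\tilde\alpha^i|_2\ge Ln)\le C2^{-n}$, and so $\E e^{c|\tilde\alpha^i|_2}\le C$. By convexity, the average of the $\tilde\alpha^i$ satisfies the same bound.

Below, $H$ denotes a non-negative random variable, changing from line to line, with $\E H^j\le C_j$ for all $j$. The bound just proved, and Lemma \ref{lem:occ}(c) applied to $g^2$, give
\[
|e^i|_2+|\bar e|_2+\sup_t\big(|U^i_t|+|\hat U^i_t|\big)+\exp\int_0^T\big(g^2(t,\bar X_t)+g^2(t,\hat Z_t)\big)dt\le H.
\]

(iii) Next we bound $\bar e$. Solve the equation
\[
\dot y=F_0'(t,\bar X_t,y)-\eta\bar e_t,\qquad y_0=0,
\]
pathwise. Its right side is locally Lipschitz in $y$ with linear growth, so the solution is global and adapted. Put $\beta=\dot y$. Since $|F_0'|\le g|y|$, Gr\"onwall's lemma gives $\sup_t|y_t|+|\beta|_2\le\eta H$.

Use this same $\beta$ in \eqref{eq:id} for each $i$, and average over $i$. The terms containing $U^i$ or $F_1$ cancel, leaving
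\[
\eta^2\ge\E\int_0^T\Big(R_0\beta-\tfrac12\beta^2-\bar e(\beta-F_0')\Big)dt\ge\eta\|\bar e\|^2-C\eta^2.
\]
Thus $\|\bar e\|\le C\eta^{1/2}$.

Now fix $i$ and solve instead $\dot y=F_1(t,\bar X_t,y)-\eta e^i_t$ with $y_0=0$. Again $\sup_t|y_t|+|\beta|_2\le\eta H$ for $\beta=\dot y$. Identity \eqref{eq:id} gives
\[
\eta^2\ge\eta\|e^i\|^2-C\eta^2-C\eta\|\bar e\|.
\]
Hence $\|e^i\|\le C\eta^{1/4}$.

(iv) Put $\zeta=|\bar e|_2+|e^i|_2$. Since $g\ge a^\sharp+k^\sharp$,
\begin{align*}
\Big|\frac d{dt}(\bar X-\hat Z)\Big|&\le g(t,\hat Z)|\bar X-\hat Z|+|\bar e|,\\
\Big|\frac d{dt}(U^i-\hat U^i)\Big|&\le C|U^i-\hat U^i|+g(t,\hat Z)|\hat U^i||\bar X-\hat Z|+|e^i-\bar e|.
\end{align*}
The two derivatives add up to $\tilde\alpha^i-\hat\alpha^i$, so Gr\"onwall's lemma gives $|\tilde\alpha^i-\hat\alpha^i|_2\le H\zeta$. As $\zeta\le H$,
\[
\|\tilde\alpha^i-\hat\alpha^i\|^2\le\E[H\zeta]\le C(\|\bar e\|+\|e^i\|)\le C\eta^{1/4}\le C(N\epsilon)^{1/16}.
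\]
Together with $\|\tilde\alpha^i-\alpha^i\|^2\le8\epsilon$, this proves the lemma.
\end{proof}

We need one more standard estimate. Let $Z$ start from $x$, with volatility $\nu$ and drift bounded by $M$. Girsanov's theorem and the Cauchy--Schwarz inequality show that, for every path functional $\Phi\ge0$,
\begin{equation}\label{eq:gir}
\big(\E\,\Phi(x+\nu B)\big)^2\le C_M\,\E\big[\Phi(Z)^2\big].
\end{equation}
The same holds conditionally on $\mathcal F_{t_0}$ for the path after time $t_0$.

\begin{theorem}\label{thm:low}
Let the price be bounded, Borel and non-trivial, and let Assumption \ref{ass:tail} hold. Then, for all $N\ge N_0$,
\[
e^{-CN^4}\le\epsilon^*_N\le Ce^{-cN^4}.
\]
If the price is also non-increasing in $x$, these bounds hold for all $N\ge2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:up}. For the lower bound, it suffices to show that $\mathcal E_N(\alpha)<\epsilon\le1/N$ implies $\epsilon\ge e^{-CN^4}$.

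By non-triviality, there is $\varphi\in C_c^\infty((0,T)\times\R)$ with $\iint p\varphi'=2$. Its support lies in some $Q=[2t_0,T]\times[-R,R]$ with $t_0>0$. These choices do not depend on $N$. By Lemma \ref{lem:app} and \eqref{eq:crude}, we can take $\pi=\pi_n$ with $n$ so large that \eqref{eq:adm} holds, $\iint\pi\varphi'\ge1$, and $\alpha$ is an $\epsilon$-Nash equilibrium for $\pi$.

(i) We bound $k$ from below. Testing \eqref{eq:k} against $\varphi$ gives
\[
\frac1N\le\frac1N\iint\pi\varphi'=\iint k\Big(-\partial_t\varphi+\frac{\nu^2}2\varphi''-(a\varphi)'+k\varphi\Big)\le C\|k\|_{L^2(Q)}.
\]
Since $|k|\le C/N$, it follows that $\|k\|_{L^1(Q)}\ge c/N$. The heat kernel started at time $t_0$ from any point of $[-1,1]$ is bounded below on $Q$. Applying \eqref{eq:gir} to $\Phi(Z)=\int_{t_0}^T|k(t,Z_t)|dt$, we obtain
\begin{equation}\label{eq:klow}
\E_{t_0}\int_{t_0}^Tk^2(t,\hat Z_t)dt\ge\frac c{N^2}\qquad\text{on }\{|\hat Z_{t_0}|\le1\}.
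\end{equation}

(ii) Write $u=\hat U^1_{t_0}$ and consider the event
\[
A=\{|\hat Z_{t_0}|\le1,\ u\ge LN^2\},
\]
where the constant $L\ge1$ will be chosen below. For $t\ge t_0$, the conditional mean of $\hat U^1_t$ given $\mathcal F_{t_0}\vee\sigma(B)$ is $u\exp\int_{t_0}^tk(s,\hat Z_s)ds$. Also $(\hat\alpha^1)^2\ge\frac12(k\hat U^1)^2-C$. Jensen's inequality and \eqref{eq:klow} therefore give
\[
\E\Big[\1_A\int_{t_0}^T(\hat\alpha^1)^2dt\Big]\ge\E\big[\1_A(cN^{-2}u^2-C)\big].
\]
On the other hand, apply Lemma \ref{lem:stop} with $\tau=t_0$ on $A$ and $\tau=T$ elsewhere. Lemma \ref{lem:rig} lets us replace $\alpha^1$ and $X^1_{t_0}$ by $\hat\alpha^1$ and $\hat Z_{t_0}+u$. The result is
\[
\E\Big[\1_A\int_{t_0}^T(\hat\alpha^1)^2dt\Big]\le C\,\E[\1_A(1+u)]+C(N\epsilon)^{1/32}.
\]
The constants in the last two displays do not depend on $L$. Choose $L$ so that $cN^{-2}u^2-C(2+u)\ge1$ whenever $u\ge LN^2$. Then
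\[
\PP(A)\le C(N\epsilon)^{1/32}.
\]

(iii) By \eqref{eq:gir}, $\PP(|\hat Z_{t_0}|\le1)\ge c$. Given $B$, the variable $u$ is centred Gaussian with variance at least $ct_0$. Hence $\PP(A)\ge ce^{-CN^4}$. Combining this with (ii) and enlarging $C$ gives $\epsilon\ge e^{-CN^4}$.
\end{proof}

Under the hypotheses of \cite{CW}, exact equilibria can be excluded without Assumption \ref{ass:tail}.

\begin{proposition}\label{prop:non}
Let the price be bounded, non-trivial, non-increasing in $x$, and Lipschitz in $x$ uniformly in $t$. Then the game has no Nash equilibrium for any $N\ge2$.
\end{proposition}

\begin{proof}
Suppose that $\alpha$ is a Nash equilibrium. In this proof constants may depend on $N$.

(i) By Lemma \ref{lem:occ}(a), $p(t,\cdot)$ is differentiable at $\bar X_t$ for almost every $(t,\omega)$. Differentiating $J^i$ along bounded deviations gives
\begin{equation}\label{eq:foc}
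\alpha^i_t=\E_t\int_t^T(b_s-\lambda_sX^i_s)ds.
\end{equation}
Here $\lambda_s=-p'(s,\bar X_s)/N\in[0,C]$, and $b_s=p(s,\bar X_s)-\lambda_sm_s$ is bounded.

Fix $t$ and put $y_s=\int_t^s\alpha^i_udu$. From \eqref{eq:foc} and $\lambda\ge0$,
\begin{align*}
\E_t\int_t^T(\alpha^i)^2ds&=\E_t\int_t^T\Big(y\big(b-\lambda(X^i-y)\big)-\lambda y^2\Big)ds\\
&\le C(1+|X^i_t|)\Big(\E_t\int_t^T(\alpha^i)^2ds\Big)^{1/2}.
\end{align*}
Inserting this into \eqref{eq:foc} gives $|\alpha^i_t|\le C(1+|X^i_t|)$. The same argument, applied to the average of \eqref{eq:foc} over $i$, gives $|\bar\alpha_t|\le C(1+|\bar X_t|)$.

By Gr\"onwall's lemma, the controls grow at most linearly in the running maximum of the noise. Such drifts can be removed by an equivalent change of measure \cite[Corollary 3.5.16]{KS}. Hence $(X^1_t,\bar X_t)$ has full support in $\R^2$ for every $t>0$.

(ii) Choose $t_0>0$ and $R>1$ such that $p'\ne0$ on a subset of $(t_0,T)\times(-R,R)$ of positive measure. The drift of $\bar X$ is bounded while $|\bar X|\le R$. Apply \eqref{eq:gir} to the bounded functional obtained by integrating $(s-t_0)|p'|$ from $t_0$ until the path leaves $(-R,R)$ or time $T$ is reached. Killed Brownian motion has a positive continuous density, so
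\[
\E_{t_0}\int_{t_0}^T(s-t_0)\lambda_sds\ge c\qquad\text{on }\{|\bar X_{t_0}|\le1\}.
\]

(iii) Put $x=X^1_{t_0}$. Apply Lemma \ref{lem:stop} with $\epsilon=0$ and with $\tau$ equal to $t_0$ on an arbitrary event of $\mathcal F_{t_0}$ and to $T$ elsewhere. This gives $\E_{t_0}\int_{t_0}^T(\alpha^1)^2dt\le C(1+|x|)$. Consequently $\E_{t_0}|X^1_s-x|\le C\sqrt{1+|x|}$ for $s\ge t_0$. Integrating \eqref{eq:foc} over $[t_0,T]$, we find
\[
|x|\,\E_{t_0}\int_{t_0}^T(s-t_0)\lambda_sds\le C\sqrt{1+|x|}.
\]
By (ii), $|X^1_{t_0}|\le C$ almost surely on $\{|\bar X_{t_0}|\le1\}$. This contradicts (i).
\end{proof}

\begin{remark}
(i) The exponent $4$ has a simple interpretation. A producer whose capacity exceeds the mean by $u$ adjusts at a rate of order $u/N$ in order to support the price. This costs about $u^2/N^2$, while a bounded price repays at most a multiple of $u$. The first-order conditions stop describing a best response when $u$ is of order $N^2$, and this happens with probability $e^{-\Theta(N^4)}$.

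(ii) The lower bounds concern the model of \cite{CW} as it stands, with pure open-loop strategies and real-valued capacities. They make no claim about closed-loop equilibria or about capacities constrained to be non-negative.

(iii) Without Assumption \ref{ass:tail}, we have proved $\epsilon_N^*\le Ce^{-cN^2}$ but have not determined the exact order.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ABBC} C. Alasseur, M. Basei, C. Bertucci, A. Cecchin. A mean field model for the development of renewable capacities. \emph{Math. Financ. Econ.} 17 (2023).
\bibitem{BV} T. Bergstrom, H. Varian. Two remarks on Cournot equilibria. \emph{Econom. Lett.} 19 (1985).
\bibitem{CW} L. Campi, Z. Wu. Mean field games for renewable energy development. arXiv:2603.23156 (2026).
\bibitem{CD} R. Carmona, F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
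\bibitem{CeD} A. Cecchin, J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842 (2026).
\bibitem{CJR} M. Cirant, J. Jackson, D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526 (2025).
\bibitem{CDL} G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{DFT} F. Delarue, R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.} 130 (2020).
\bibitem{DT} M. F. Djete, N. Touzi. On approximate Nash equilibria in mean field games. arXiv:2601.20910 (2026).
\bibitem{FGP} F. Flandoli, M. Gubinelli, E. Priola. Well-posedness of the transport equation by stochastic perturbation. \emph{Invent. Math.} 180 (2010).
\bibitem{FT} R. Foguen Tchuendom. Uniqueness for linear-quadratic mean field games with common noise. \emph{Dyn. Games Appl.} 8 (2018).
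\bibitem{HMC} M. Huang, R. Malham\'e, P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{JT} J. Jackson, L. Tangpi. Quantitative convergence for displacement monotone mean field games with controlled volatility. arXiv:2304.04543 (2023).
\bibitem{KS} I. Karatzas, S. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{KLY} V. Kolokoltsov, J. Li, W. Yang. Mean field games and nonlinear Markov processes. arXiv:1112.3744 (2011).
\bibitem{KT} V. Kolokoltsov, M. Troeva. On the mean field games with common noise and the McKean--Vlasov SPDEs. arXiv:1506.04594 (2015).
\bibitem{Kr} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov, N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
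\bibitem{LL} J.-M. Lasry, P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).
\bibitem{LMT} P. Luo, O. Menoukeu-Pamen, L. Tangpi. Strong solutions of forward-backward stochastic differential equations with measurable coefficients. arXiv:2001.07753 (2020).
\bibitem{NX} K. Nam, Y. Xu. Coupled FBSDEs with measurable coefficients and its application to parabolic PDEs. arXiv:2110.04641 (2021).
\bibitem{No} W. Novshek. On the existence of Cournot equilibrium. \emph{Rev. Econ. Stud.} 52 (1985).
\bibitem{Sl} M. Slade. What does an oligopoly maximize? \emph{J. Ind. Econ.} 42 (1994).
\bibitem{Zv} A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.} 22 (1974).
\end{thebibliography}

\end{document}
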